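\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Sharp convergence rates of the feasible smoothing\\ accelerated projected gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishioka and Kanno proved the rate $O(k^{-1}\log k)$ for a smoothing accelerated projected gradient method whose iterates are all feasible. We show that, under their assumptions, its worst-case error after $k$ iterations is $(3/4+o(1))\beta\mu_0k^{-1}\log k$, where $\beta\mu_0$ bounds the initial smoothing error. On each fixed finite-dimensional problem the error is $o(k^{-1}\log k)$, which is best possible already in dimension two. We then allow any prescribed parameters that satisfy the usual monotonicity and acceleration conditions. For nondecreasing $\phi_k$, some such choice guarantees the rate $O(\phi_k/k)$ if and only if $\sum_k1/(k\phi_k^2)<\infty$. In contrast, the original method has the rate $O(k^{-1})$ on each problem with a bounded solution set, and uniformly over smoothings that are jointly convex in the variable and the smoothing parameter. Both conditions hold in their robust truss design problem.
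\end{abstract}

\section{Introduction}

A nonsmooth convex function can be minimized by running an accelerated gradient method on smooth approximations $f_\mu$ \cite{nesterov05}. Driving the smoothing parameter $\mu$ to zero during the run, Bo\c{t} and Hendrich \cite{bot15} obtained the rate $O(k^{-1}\log k)$ with Moreau envelopes, and Tran-Dinh \cite{tran17} obtained $O(k^{-1})$ for certain approximations built from conjugate functions. Two later analyses use only abstract properties of the family $f_\mu$. Wu and Bian \cite{wu23} proved the rate $o(k^{-1}\log^\sigma k)$, $1/2<\sigma\le1$, for a method with extrapolation. Nishioka and Kanno \cite{nk} proposed the method S-APG, which evaluates gradients only at feasible points, as some structural design problems require. The leading term of their bound is $6\beta\mu_0k^{-1}\log k$.

The logarithm enters that bound as a harmonic sum of smoothing errors. We know of no earlier result that decides whether it belongs to the method or to the proof, or whether other parameters would remove it.

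This paper answers both questions under the assumptions of \cite{nk}. The constant $6$ can be replaced by $3/4$ and by nothing smaller (Theorem~\ref{t_worst}). On a fixed problem the rate is $o(k^{-1}\log k)$, and no faster rate holds for all problems in the plane (Theorems~\ref{t_fixed} and~\ref{t_plane}). For the class of prescribed parameters defined in Section~2, a series test determines the attainable rates (Theorem~\ref{t_test}). In particular, no choice in this class guarantees $O(k^{-1}\sqrt{\log k})$. The examples use unbounded feasible sets and specially constructed smoothings. For jointly convex smoothings, such as the one applied to trusses in \cite{nk}, we remove the logarithm without changing the method (Theorem~\ref{t_joint}).

Logarithmic lower bounds are known for other methods, including the last iterate of the subgradient method \cite{harvey19} and mirror descent with logarithmic barriers \cite{demarchi26}. Our examples combine two known effects. A slowly vanishing perturbation steers the iterates within the solution set \cite{cabot05}, and on unbounded domains varying stepsizes or objectives can defeat gradient methods \cite{orabona18,kamijima26}. The upper bounds start from the Lyapunov inequality of \cite{nk} and an energy inequality of the kind used in \cite{chambolle15}. Multipliers that depend on the horizon and are fitted to a linear worst case go back to Drori and Teboulle \cite{drori14}.

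We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\Pi_S$ for the projection onto $S$, and $\dist(x,S)$ for the distance from $x$ to $S$. Logarithms are natural, and $u_k\sim v_k$ means $u_k/v_k\to1$.

\section{Problem setting}

Fix constants $L>0$, $L'\ge0$ and $\beta>0$. We study the problem
\[
\underset{x\in S}{\mathrm{Minimize}}\ \ f(x)
\]
under the conditions of \cite[Assumption 1]{nk}. The family $f_\mu$ is regarded as part of the problem.

\begin{asm}\label{asm}\leavevmode
\begin{enumerate}
\item The set $S\subseteq\R^m$ is closed and convex, and $f:S\to\R$ is convex. The minimum $f^*$ is attained on a nonempty set $S^*$.
\item For each $\mu>0$, the function $f_\mu$ is convex and continuously differentiable on $S$, with an $(L'+L/\mu)$-Lipschitz gradient.
\item With $f_0=f$, we have $0\le f_\nu(x)-f_\mu(x)\le\beta(\mu-\nu)$ for all $x\in S$ and $\mu\ge\nu\ge0$.
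\end{enumerate}
\end{asm}

As a uniform limit of the $f_\mu$, the function $f$ is continuous on $S$, so $S^*$ is closed. Starting from $x^0=z^0\in S$, S-APG computes
\begin{equation}\label{alg}
\begin{aligned}
y^k&=(1-\tau_k)x^k+\tau_kz^k,\\
z^{k+1}&=\Pi_S\bigl(z^k-\eta_k\nabla f_{\mu_k}(y^k)\bigr),\\
x^{k+1}&=(1-\tau_k)x^k+\tau_kz^{k+1},
\end{aligned}
\qquad\text{where}\quad \tau_k=\frac1{a_{k+1}},\quad \eta_k=\frac{a_{k+1}}{L_k}.
\end{equation}
The \emph{standard parameters}, used in \cite{nk}, are
\[
\mu_k=\frac{\mu_0}{k+1},\qquad L_k=L'+\frac L{\mu_k},\qquad a_0=0,\qquad a_{k+1}=\frac{1+\sqrt{1+4a_k^2}}2 .
\]
More generally, we call sequences fixed in advance \emph{admissible} if
\begin{itemize}
\item $\mu_k$ is positive and nonincreasing, and tends to zero;
\item $L_k$ is nondecreasing and $L_k\ge L'+L/\mu_k$;
\item $a_0=0$, $a_{k+1}\ge1$, $a_{k+1}^2-a_{k+1}\le a_k^2$, and $a_k\ge\kappa k$ for some constant $\kappa\in(0,1]$.
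\end{itemize}
These conditions imply $a_1=1$ and $a_k\le k$.

Measure $x$ in units of $\mu_0\sqrt{\beta/L}$, function values in units of $\beta\mu_0$, and $\mu$ in units of $\mu_0$. This multiplies $L'$ and $L_k$ by $\mu_0/L$, preserves \eqref{alg}, and gives $L=\beta=\mu_0=1$. \emph{The theorems are stated for general constants. All lemmas, propositions and proofs use this normalization.} We set
\[
H_k=\sum_{j<k}\eta_j,\qquad B_k=\sum_{j<k}\eta_j\mu_j,\qquad e_k=f_{\mu_k}(x^k)+\mu_k-f^*,\qquad P_k=\frac{a_k^2}{L_k}e_k .
\]
Assumption~\ref{asm} gives $e_k\ge f(x^k)-f^*\ge0$ and $e_{k+1}\le f_{\mu_k}(x^{k+1})+\mu_k-f^*$.

For the standard parameters, $a_{k+1}^2-a_{k+1}=a_k^2$. The increments $a_{k+1}-a_k=\frac12+(a_k^2+\frac14)^{1/2}-a_k$ decrease, and for $k\ge1$ they lie between $\frac12$ and $\frac12+\frac1{8a_k}$. Hence these parameters are admissible with $\kappa=\frac12$, and $a_k=k/2+O(\log k)$. It follows that
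\begin{equation}\label{asy}
\begin{gathered}
\tau_k=\frac2k+O\Bigl(\frac{\log k}{k^2}\Bigr),\qquad \eta_k=\frac12+O\Bigl(\frac{\log k}k\Bigr),\qquad \frac{L_{k+1}}{L_k}=1+\frac1k+O\Bigl(\frac1{k^2}\Bigr),\\
\frac{a_k^2}{L_k}=\frac k4+O(\log k),\qquad H_k\sim\frac k2,\qquad B_k=\frac12\log k+O(1).
\end{gathered}
\end{equation}

The next lemma is the argument of \cite[Lemma 1]{nk} with a free comparison point.

\begin{lmm}\label{l_basic}
Let the parameters be admissible. For every $w\in S$,
\begin{equation}\label{basic}
f_{\mu_k}(x^{k+1})\le f_{\mu_k}\bigl((1-\tau_k)x^k+\tau_kw\bigr)+\frac{L_k\tau_k^2}2\bigl(\|z^k-w\|^2-\|z^{k+1}-w\|^2\bigr).
\end{equation}
Let $C\subseteq S^*$ be a closed set containing a point $x^*$ with $\|x^0-x^*\|\le R$, and put $Z_k=\frac12\dist(z^k,C)^2$. Then
\begin{equation}\label{lyap}
\frac{L_{k+1}}{L_k}P_{k+1}+Z_{k+1}\le P_k+Z_k+\eta_k\mu_k\le\frac{R^2}2+B_{k+1}.
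\end{equation}
Moreover, $x^k$, $y^k$ and $z^k$ lie within distance $\sqrt{R^2+2B_k}$ of $x^*$.
\end{lmm}

\begin{proof}
Let $\ell$ be the linearization of $f_{\mu_k}$ at $y^k$. We have
\begin{align*}
f_{\mu_k}(x^{k+1})&\le\ell(x^{k+1})+\frac{L_k}2\|x^{k+1}-y^k\|^2\\
&=(1-\tau_k)\ell(x^k)+\tau_k\Bigl(\ell(z^{k+1})+\frac1{2\eta_k}\|z^{k+1}-z^k\|^2\Bigr)\\
&\le\ell\bigl((1-\tau_k)x^k+\tau_kw\bigr)+\frac{\tau_k}{2\eta_k}\bigl(\|z^k-w\|^2-\|z^{k+1}-w\|^2\bigr).
\end{align*}
The first line uses the Lipschitz gradient, and the second uses $x^{k+1}-y^k=\tau_k(z^{k+1}-z^k)$ and $L_k\tau_k=1/\eta_k$. The third holds because $z^{k+1}$ minimizes the strongly convex function $\ell+\|\cdot-z^k\|^2/(2\eta_k)$ over $S$. Since $\ell\le f_{\mu_k}$ on $S$, we obtain \eqref{basic}.

Take for $w$ a point of $C$ nearest to $z^k$. By convexity and $f_{\mu_k}(w)\le f^*$,
\[
e_{k+1}\le(1-\tau_k)e_k+\tau_k\mu_k+L_k\tau_k^2(Z_k-Z_{k+1}).
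\]
Multiplication by $a_{k+1}^2/L_k$ gives the first inequality in \eqref{lyap}, because $a_{k+1}^2(1-\tau_k)\le a_k^2$. The second follows by induction from $P_0=0$ and $L_{k+1}\ge L_k$. The choice $C=\{x^*\}$ bounds $\|z^k-x^*\|$, and $x^k,y^k$ are convex combinations of $z^0,\dots,z^k$.
\end{proof}

\section{Motivating example}

With the standard parameters, Lemma~\ref{l_basic} allows a run that starts at a solution to move away from it by about $\sqrt{\log k}$. We show that this happens for a linear function on a half-line.

We first give a way to build smoothing families. Let $S$ be a closed convex cone. Call a convex, continuously differentiable function $\varphi$ on $S$ \emph{$c$-regular} if $\nabla\varphi$ is $c$-Lipschitz and
\[
-c\le\varphi(x)-\langle\nabla\varphi(x),x\rangle\le0\qquad(x\in S).
\]

\begin{lmm}\label{l_family}
Let $f$ be $c$-regular and attain its minimum, where $0\le c\le1$. For $0<\nu\le1$, let $\Psi_\nu:S\to[-1,0]$ be $(1-c)$-regular, with $\Psi_\nu$ and $\nabla\Psi_\nu$ uniformly bounded and measurable in $\nu$. Then Assumption~\ref{asm} holds, with any $L'\ge0$, for
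\[
f_\mu(x)=f(x)+\int_0^\mu\Psi_\nu(x)\,d\nu\quad(\mu\le1),\qquad f_\mu(x)=\mu f_1(x/\mu)\quad(\mu\ge1).
\]
\end{lmm}

\begin{proof}
For $\mu\le1$, the function $f_\mu$ is $1$-regular, so its gradient is $1/\mu$-Lipschitz. The third condition holds on this range because $-1\le\Psi_\nu\le0$. For $\mu\ge1$, the function $f_\mu$ is convex and $\nabla f_\mu(x)=\nabla f_1(x/\mu)$ is $1/\mu$-Lipschitz. Also, $\partial_\mu f_\mu(x)=f_1(x/\mu)-\langle\nabla f_1(x/\mu),x/\mu\rangle\in[-1,0]$.
\end{proof}

Our building blocks are a smoothed hinge and a smoothed ramp:
\[
q(u)=\begin{cases}0,&u\le0,\\ u^2/2,&0\le u\le1,\\ u-1/2,&u\ge1,\end{cases}
\qquad\quad
\psi_\rho(u)=\frac{q(\rho+\frac12-u)}\rho-1\quad(u\ge0,\ \rho\ge1).
\]
The ramp $\psi_\rho$ is convex and decreases from $0$ to $-1$. It equals $-u/\rho$ on $[0,\rho-\frac12]$, and its derivative is $1/\rho$-Lipschitz. Since $\psi_\rho(u)\le\psi_\rho(u)-u\psi_\rho'(u)\le\psi_\rho(0)$, it is $1$-regular.

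For the standard parameters, \eqref{asy} lets us fix $c_0\ge1$ so large that the function $\rho(\nu)=c_0+\sqrt{\log(1/\nu)}$ satisfies $\sqrt{2B_k}\le\rho(\mu_k)-\frac12$ for all $k$.

\begin{prp}\label{p_line}
Let $S=[0,\infty)$ and $f(x)=\sigma x$ with $\sigma\ge0$. Define $f_\mu$ by Lemma~\ref{l_family} with $c=0$ and $\Psi_\nu=\psi_{\rho(\nu)}$. Run S-APG with the standard parameters from the solution $x^0=0$. If $\sigma=0$, then $x^k\sim\sqrt{\log k}$. If $\sigma=3\sqrt{\log N}/(2N)$, then
\[
f(x^N)-f^*\ge\Bigl(\frac34-o(1)\Bigr)\frac{\log N}N\qquad(N\to\infty).
\]
\end{prp}

\begin{proof}
By Lemma~\ref{l_basic}, $y^k\le\sqrt{2B_k}\le\rho(\nu)-\frac12$ for every $\nu\le\mu_k$. All these ramps are therefore evaluated on their linear parts, and
\[
f_{\mu_k}'(y^k)=\sigma-p_k,\qquad p_k=\int_0^{\mu_k}\frac{d\nu}{\rho(\nu)}=\frac{\mu_k}{\rho(\mu_k)}\int_0^1\frac{\rho(\mu_k)}{\rho(v\mu_k)}\,dv\sim\frac1{k\sqrt{\log k}},
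\]
where the last step follows by dominated convergence. Thus $D_k=\sum_{j<k}\eta_jp_j\sim\sqrt{\log k}$. Projection onto $S$ can only increase a number, so $z^k\ge D_k-\sigma H_k$, with equality if $\sigma=0$. The identity $a_{k+1}^2x^{k+1}=a_k^2x^k+a_{k+1}z^{k+1}$ now gives
\[
x^N=\frac1{a_N^2}\sum_{k=1}^Na_kz^k\ge\frac1{a_N^2}\sum_{k=1}^Na_k(D_k-\sigma H_k)=(1+o(1))\sqrt{\log N}-(1+o(1))\frac{\sigma N}3 ,
\]
where the $o(1)$ terms do not depend on $\sigma$. For $\sigma=0$ this is an equality. For the second value of $\sigma$ it gives $x^N\ge(\frac12-o(1))\sqrt{\log N}$, and we multiply by $\sigma$.
\end{proof}

The slope $\sigma$ has little effect until $k$ is comparable with $N$. By then the smoothing errors have moved the iterates a distance $\sqrt{\log N}$. The error at time $N$ is of the order of the square of this distance divided by $N$.

\section{Rates with the standard parameters}

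In the setting of Lemma~\ref{l_basic}, define
\[
X_k=\tfrac12\dist(x^k,C)^2,\qquad V_k=\tfrac12\|z^k-x^k\|^2,\qquad E_k=P_k+Z_k,\qquad T_k=P_k+(1-\tau_k)V_k .
\]
The proof in \cite{nk} discards the factor $L_{k+1}/L_k$ in \eqref{lyap}. We keep it and add two further relations.

\begin{lmm}\label{l_three}
Use the standard parameters, and put $\epsilon_k=k^{-2}\log^2k$. For $k\ge2$,
\begin{align}
E_k-E_{k-1}&\le\frac1k\Bigl(\frac12-P_k\Bigr)+O(\epsilon_k),\label{dE}\\
T_k-T_{k-1}&\le\frac1k(P_k-4V_k)+O(\epsilon_k).\label{dT}
\end{align}
If $C=\{x^*\}$, then also
\begin{equation}\label{dX}
X_k-X_{k-1}=\frac2k(Z_k-X_k-V_k)+O(\epsilon_k).
\end{equation}
The implied constants depend only on $L'$ and $R$.
\end{lmm}

\begin{proof}
By Lemma~\ref{l_basic}, all of $P_k,Z_k,X_k,V_k$ are $O(\log k)$. Hence \eqref{dE} follows from \eqref{lyap} and \eqref{asy}.

For $k\ge1$, take $w=x^k$ in \eqref{basic}. Since $z^{k+1}-x^{k+1}=(1-\tau_k)(z^{k+1}-x^k)$, we get
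\[
e_{k+1}\le e_k+L_k\tau_k^2\bigl(V_k-(1-\tau_k)^{-2}V_{k+1}\bigr).
\]
Multiplying by $a_k^2/L_k=(1-\tau_k)/(L_k\tau_k^2)$ and rearranging, we obtain
\[
T_{k+1}-T_k\le\Bigl(1-(1-\tau_k)\frac{L_{k+1}}{L_k}\Bigr)P_{k+1}+\Bigl(1-\tau_{k+1}-\frac1{1-\tau_k}\Bigr)V_{k+1}.
\]
By \eqref{asy}, the two coefficients are $1/k$ and $-4/k$ up to $O(k^{-2}\log k)$. This proves \eqref{dT}.

Finally, for $C=\{x^*\}$,
\[
X_k-X_{k-1}=\langle x^k-x^*,x^k-x^{k-1}\rangle-\tfrac12\|x^k-x^{k-1}\|^2,\qquad x^k-x^{k-1}=\frac{\tau_{k-1}}{1-\tau_{k-1}}(z^k-x^k).
\]
Together with $\langle x^k-x^*,z^k-x^k\rangle=Z_k-X_k-V_k$, these identities give \eqref{dX}.
\end{proof}

Let $W_N$ be the supremum of $f(x^N)-f^*$ over all dimensions $m$, all problems satisfying Assumption~\ref{asm}, and all $x^0\in S$ with $\dist(x^0,S^*)\le R$.

\begin{thm}\label{t_worst}
Fix $L,L',\beta,\mu_0$ and $R\ge0$. For S-APG with the standard parameters, as $N\to\infty$,
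\[
\Bigl(\frac34-o(1)\Bigr)\frac{\beta\mu_0\log N}N\le W_N\le\frac34\,\frac{\beta\mu_0\log N}N+O\Bigl(\frac1N\Bigr).
\]
The lower bound holds already for $m=1$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{p_line}. For the upper bound, let $C=\{x^*\}$ with $x^*$ the solution nearest to $x^0$. Since $x^k-x^*=(z^k-x^*)-(z^k-x^k)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac{bb'}{b+b'}X_k\le bZ_k+b'V_k\qquad(b,b'>0).
\end{equation}
For $r\in[0,1]$, put $u=2-r$ and define
\[
\alpha(r)=3-u-\frac1{u^2},\qquad\gamma(r)=1-\frac1u+\frac1{u^2},\qquad\delta(r)=\frac14\Bigl(3u-4-\frac9u+\frac{12}{u^2}-\frac4{u^3}\Bigr).
\]
These functions are smooth, and $\alpha,\gamma>0$. We have $\alpha(0)=\frac34$, $\alpha(1)=\gamma(1)=1$ and $\delta(1)=-\frac12$. Let $g=(u^3+2u^2-5u+6)/(2u^3)$, which is positive for $1\le u\le2$. Differentiation with respect to $r$ gives
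\[
\alpha'=1-2u^{-3},\qquad\gamma'=2u^{-3}-u^{-2},\qquad4\delta'=-3-9u^{-2}+24u^{-3}-12u^{-4},
\]
and substitution yields
\begin{equation}\label{ids}
\begin{aligned}
r\alpha'+r\gamma'-\alpha+\gamma&=0,&\qquad r\alpha'+2\delta&=-gr,\\
r\gamma'-4\gamma-2\delta&=-g(3u-2),&\qquad r\delta'-2\delta&=g\,\frac{r(3u-2)}{2u}.
\end{aligned}
\end{equation}

For $1\le k\le N$, consider the Lyapunov function
\[
\Phi_k=\alpha(k/N)E_k+\gamma(k/N)T_k+\delta(k/N)X_k .
\]
Let $k\ge2$ and $r=k/N$. The increment of its first term is
\[
\bigl(\alpha(r)-\alpha(r-1/N)\bigr)E_k+\alpha(r-1/N)(E_k-E_{k-1}),
\]
where $\alpha(r)-\alpha(r-1/N)=r\alpha'(r)/k+O(k^{-2})$. The other two terms are expanded in the same way, and $T_k=P_k+V_k+O(k^{-1}\log k)$. We obtain
\begin{align*}
\Phi_k-\Phi_{k-1}
&\le\frac1k\Bigl[\frac\alpha2+(r\alpha'+r\gamma'-\alpha+\gamma)P_k+(r\alpha'+2\delta)Z_k\\
&\qquad\quad+(r\gamma'-4\gamma-2\delta)V_k+(r\delta'-2\delta)X_k\Bigr]+O(\epsilon_k)\\
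&=\frac\alpha{2k}-\frac gk\Bigl[rZ_k+(3u-2)V_k-\frac{r(3u-2)}{2u}X_k\Bigr]+O(\epsilon_k)\\
&\le\frac{\alpha(k/N)}{2k}+O(\epsilon_k),
\end{align*}
with constants independent of $N$. The first step uses Lemma~\ref{l_three} and $\alpha,\gamma>0$, the second uses \eqref{ids}, and the third uses \eqref{cs} with $r+(3u-2)=2u$.

Now $\Phi_1=O(1)$, $\sum_k\epsilon_k<\infty$ and $\alpha(k/N)=\frac34+O(k/N)$. Summation gives $\Phi_N\le\frac38\log N+O(1)$. On the other hand, \eqref{cs} with $b=b'=1$ gives
\[
\Phi_N=2P_N+Z_N+(1-\tau_N)V_N-\tfrac12X_N\ge2P_N-\tau_NV_N\ge2P_N-O(1).
\]
Thus $P_N\le\frac3{16}\log N+O(1)$. The claim follows from $f(x^N)-f^*\le L_NP_N/a_N^2$ and \eqref{asy}.
\end{proof}

The problem in Proposition~\ref{p_line} depends on $N$. The next theorem shows that no single problem attains the worst case.

\begin{thm}\label{t_fixed}
For every problem in $\R^m$ satisfying Assumption~\ref{asm} and every $x^0\in S$, S-APG with the standard parameters satisfies $f(x^k)-f^*=o(k^{-1}\log k)$. If $S^*$ is bounded or $m=1$, then
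\[
\limsup_{k\to\infty}k\bigl(f(x^k)-f^*\bigr)\le\tfrac52\beta\mu_0 .
\]
\end{thm}

\begin{proof}
Take $C=S^*$. Lemma~\ref{l_basic} gives $f(x^k)\to f^*$ and $\|x^k-x^*\|=O(\sqrt{\log k})$. Suppose that $(x^k-x^*)/\sqrt{\log k}\to v$ along a subsequence. For each $t\ge0$, the point $x^*+tv$ is a limit of points of the segments $[x^*,x^k]$, so it lies in $S^*$ by convexity and continuity. Taking $t=\sqrt{\log k}$ shows that $X_k=o(\log k)$ along the subsequence. By compactness, $X_k=o(\log k)$ along the whole sequence.

If $S^*$ is bounded or $m=1$, then $X_k\to0$. Indeed, for $d>0$ the points of $S$ at distance exactly $d$ from $S^*$ form a compact set, on which $f-f^*$ has a positive lower bound. By convexity the same bound holds at all greater distances.

Put $U_k=5E_k+T_k$ and fix $\zeta>0$. The triangle inequality gives $Z_k\le(1+\zeta)V_k+(1+1/\zeta)X_k$, and hence
\[
6P_k\le U_k\le(6+5\zeta)(P_k+V_k)+5(1+1/\zeta)X_k .
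\]
With $\lambda=4/(6+5\zeta)$, relations \eqref{dE} and \eqref{dT} give
\[
k(U_k-U_{k-1})\le\tfrac52-4(P_k+V_k)+o(1)\le\lambda(b_k-U_k),
\]
where $b_k=\frac58(6+5\zeta)+5(1+1/\zeta)X_k+o(1)$. Equivalently, $U_k\le(kU_{k-1}+\lambda b_k)/(k+\lambda)$. Therefore $U_k\le\max\{U_1,b_2,\dots,b_k\}=o(\log k)$. Since $\prod_kk/(k+\lambda)=0$, we also have $\limsup U_k\le\limsup b_k$. When $X_k\to0$, letting $\zeta\to0$ yields $\limsup P_k\le\frac58$. Both claims follow because $ke_k=(4+o(1))P_k$.
\end{proof}

A uniform bound without the logarithm holds under one more assumption on the smoothing. The idea of using convexity in $\mu$ to cancel the smoothing error appears, for a different method, in \cite{tran17}.

\begin{thm}\label{t_joint}
Suppose that Assumption~\ref{asm} holds and that $(x,\mu)\mapsto f_\mu(x)$ is convex on $S\times[0,\infty)$. For every $x^*\in S^*$ and $k\ge1$, S-APG with the standard parameters satisfies
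\[
f(x^k)-f^*\le\frac{(L'+L/\mu_0)\|x^0-x^*\|^2+2\beta\mu_0}k .
\]
\end{thm}

\begin{proof}
Let $C=\{x^*\}$, $G_0=1$, and $G_k=k(f_{\mu_{k-1}}(x^k)-f^*)+1$ for $k\ge1$. Then $G_k\ge k(f(x^k)-f^*)\ge0$. Put
\[
\vartheta_k=\frac{a_{k+1}}{k+1}\in[\tfrac12,1],\qquad\lambda_k=\frac{L_k}{k+1},\qquad b_k=\frac1{\vartheta_k}-1 .
\]
The sequence $\lambda_k$ is nonincreasing. So is $\vartheta_k$, because the increments of $a_k$ decrease.

Take $w=(1-\vartheta_k)x^k+\vartheta_kx^*$ in \eqref{basic}, so that $(1-\tau_k)x^k+\tau_kw=(kx^k+x^*)/(k+1)$. We have
\[
(k+1)\Bigl(f_{\mu_k}\Bigl(\frac{kx^k+x^*}{k+1}\Bigr)-f^*\Bigr)\le G_k-1 .
\]
For $k\ge1$ this is joint convexity between $(x^k,\mu_{k-1})$ and $(x^*,0)$, and for $k=0$ it says $f_{\mu_0}(x^*)\le f^*$. Moreover, $\|z-w\|^2-\vartheta_k\|z-x^*\|^2-(1-\vartheta_k)\|z-x^k\|^2$ does not depend on $z$. Multiplying \eqref{basic} by $(k+1)\vartheta_k$, we therefore obtain
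\begin{equation}\label{joint}
\vartheta_kG_{k+1}+\lambda_k\Bigl(Z_{k+1}+\frac{b_k}2\|z^{k+1}-x^k\|^2\Bigr)\le\vartheta_kG_k+\lambda_k(Z_k+b_kV_k).
\end{equation}
Write $a=a_{k+1}$ and $n=k+1$. Since $a_{k+2}\ge a+\frac12$,
\[
(1-\tau_k)^2b_{k+1}\le\frac{a-1}a\cdot\frac{n-a+\frac12}{a+\frac12}\le\frac{n-a}a=b_k .
\]
The second inequality is equivalent to $4a\le3n+1$, which holds because $a_1=1$ and all later increments are at most $\frac58$. Thus $b_{k+1}V_{k+1}\le\frac{b_k}2\|z^{k+1}-x^k\|^2$, and the right-hand side of \eqref{joint} is nonincreasing in $k$. It follows that $\frac12G_k\le1+\frac12L_0\|x^0-x^*\|^2$.
\end{proof}

\begin{rmk}
Every family $f_\mu(x)=\sup_v\{h(x,v)-\mu d(v)\}$ with $h(\cdot,v)$ convex is jointly convex. This covers Nesterov's smoothing and Moreau envelopes. By the formula in the proof of \cite[Proposition 1]{nk}, it also covers the smoothed robust compliance of a truss. There $S$ is compact and $\beta=\log n$, with $n$ the dimension of the uncertain load. So Theorems~\ref{t_fixed} and~\ref{t_joint} both apply. The asymptotic bound $\frac52\mu_0(\log n)/k$ does not involve the possibly very large constants $L$ and $L'$.
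\end{rmk}

\section{Rates with other parameters}

We now construct a single hard problem for any given admissible parameters. We first bound the lag of $x^k$ behind $z^k$.

\begin{lmm}\label{l_lag}
Let the parameters be admissible and $N\ge1$. In the convex combination of $z^1,\dots,z^N$ that defines $x^N$, the indices $k\ge N/2$ have total weight at least $\frac12$. For these indices, $B_k\ge\kappa B_N/4$.
\end{lmm}

\begin{proof}
Since $\tau_l\ge1/(l+1)$, the indices $k\le j$ have total weight $\prod_{l=j}^{N-1}(1-\tau_l)\le j/N$. This gives the first claim. Next, $\eta_j\mu_j=a_{j+1}\mu_j/L_j$, and $\mu_j/L_j$ is nonincreasing. Hence, for $N/2\le k\le N$,
\[
B_k\ge\kappa\sum_{j<k}(j+1)\frac{\mu_j}{L_j}\ge\kappa\,\frac{k(k+1)}{N(N+1)}\sum_{j<N}(j+1)\frac{\mu_j}{L_j}\ge\frac\kappa4B_N.\qedhere
\]
\end{proof}

\begin{prp}\label{p_plane}
Let the parameters be admissible, and put $\Lambda_k=(1+B_k)/H_k$. Let $\omega_k>0$ satisfy $\liminf_k\omega_k/\Lambda_k=0$. Then there are a problem in $\R^2$ satisfying Assumption~\ref{asm} and a starting point for which
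\[
\limsup_{k\to\infty}\frac{f(x^k)-f^*}{\omega_k}=\infty .
\]
\end{prp}

\begin{proof}
We write $s(x)$ and $t(x)$ for the coordinates of $x=(s,t)$.

\emph{Case 1: $B_k$ is bounded.} Here we use a slowly flattening convex function, as in known examples of slow gradient flows \cite{siegel23}. Since $\liminf\omega_kH_k=0$, we can choose $N_1<N_2<\cdots$ with $\omega_{N_i}H_{N_i}\le8^{-i}$. The numbers $\sigma_i=2^{-i-1}/H_{N_i}$ decrease. Let $\varphi$ be the convex function that vanishes on $(-\infty,0]$, has slope $\sigma_i$ on $(2^{-i},2^{1-i})$, and has slope $\sigma_1$ on $(1,\infty)$. Let $S$ be its epigraph, $f(s,t)=f_\mu(s,t)=t$, and $x^0=(1,\varphi(1))$. Then $f^*=0$.

The optimality condition of the projection reads
\[
z^k-(0,\eta_k)-z^{k+1}=\lambda(\xi,-1),\qquad\lambda\ge0,\quad\xi\in\partial\varphi(s(z^{k+1})).
\]
A projected gradient step does not increase a linear objective, so $\lambda=\eta_k+t(z^{k+1})-t(z^k)\le\eta_k$. Hence $s(z^{k+1})\ge s(z^k)-\sigma_i\eta_k$ whenever $s(z^{k+1})<2^{1-i}$. By induction, $s(z^k)\ge2^{1-i}-\sigma_iH_k\ge3\cdot2^{-i-1}$ for $k\le N_i$. The last bound then holds for $x^{N_i}$ as well, and
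\[
f(x^{N_i})\ge\varphi(3\cdot2^{-i-1})\ge2^{-i-1}\sigma_i\ge2^{i-2}\omega_{N_i}.
\]

\emph{Case 2: $B_k\to\infty$.} We repeat the mechanism of Proposition~\ref{p_line} in narrower and narrower sectors along a ray of solutions. Put $r_k=\sqrt{2B_k}$ and $\theta_i=(\kappa/2048)^i$. For indices $N_1,N_2,\dots$ to be chosen, set
\[
\rho_i=2r_{N_i},\qquad\sigma_i=\frac{\theta_ir_{N_i}}{H_{N_i}},\qquad\nu_i=\frac{\mu_{N_i}}2,
\]
together with $\sigma_0=\frac14$ and $\nu_0=1$. Let $K_i$ be the first index $k$ with $\mu_k\le\nu_i$. We require
\begin{equation}\label{req}
N_i\ge K_{i-1},\qquad B_{N_i}\ge1,\qquad\sigma_i\le\sigma_{i-1}/2 .
\end{equation}
Given $N_1,\dots,N_{i-1}$, these conditions hold for all large $N_i$, because $H_k\ge B_k$ implies $r_k/H_k\to0$. They make $N_i$ increase and $\nu_i$ decrease to zero.

On $S=[0,\infty)^2$, define
\begin{align*}
f(s,t)&=\sum_{i\ge1}\sigma_i\,q(t-\theta_is),\\
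\Psi_\nu(s,t)&=\tfrac14(e^{-s}-1)+\tfrac14\psi_{\rho_i}\bigl(s+\tfrac12\theta_{i-1}t\bigr)\qquad(\nu_i<\nu\le\nu_{i-1}).
\end{align*}
Since $\sum_{i\ge1}\sigma_i\le\frac14$ and $\rho_i\ge2$, all these functions are $\frac12$-regular. Define $f_\mu$ by Lemma~\ref{l_family}, and start at the solution $x^0=0$, where $f^*=0$. By Lemma~\ref{l_basic}, the points $x^k,y^k,z^k$ have norm at most $r_k$. We can write
\begin{equation}\label{force}
-\nabla f_{\mu_k}(y^k)=\frac{\mu_k}4e^{-s(y^k)}(1,0)+\sum_{i\ge1}p_{ik}\bigl(1,\tfrac12\theta_{i-1}\bigr)+\sum_{i\ge1}h_{ik}(\theta_i,-1).
\end{equation}
Here $h_{ik}=\sigma_iq'(t(y^k)-\theta_is(y^k))\in[0,\sigma_i]$. The coefficient $p_{ik}$ is $\frac14|\psi_{\rho_i}'|$, evaluated at $s(y^k)+\frac12\theta_{i-1}t(y^k)$, times the length of $(\nu_i,\nu_{i-1}]\cap(0,\mu_k]$. For $K_{i-1}\le k\le N_i$, this length is at least $\mu_k/2$, and the argument of the ramp is at most $\frac32r_{N_i}\le\rho_i-\frac12$. Therefore
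\begin{equation}\label{push}
p_{ik}\ge\frac{\mu_k}{16r_{N_i}}\quad(K_{i-1}\le k\le N_i),\qquad p_{ik}=0\quad(k\ge K_i).
\end{equation}

We first show that the $i$th hinge stops acting at a time that does not depend on $N_{i+1},N_{i+2},\dots$. The first coordinate of \eqref{force} is positive, so $s(z^k)$ increases and $s(x^k)\le s(y^k)\le s(z^k)$. Its first term then gives $e^{s(z^{k+1})}\ge e^{s(z^k)}+\eta_k\mu_k/4$. Thus $s(z^k)\ge\log(1+B_k/4)$, and Lemma~\ref{l_lag} yields
\[
s(y^k)\ge\tfrac12\log(1+\kappa B_k/16).
\]
For $k\ge K_i$, the second coordinate of \eqref{force} is at most $\theta_i/2$ times the first, by \eqref{push}. The projection only replaces a negative $t$ by zero. Hence $t(z^k)-\frac12\theta_is(z^k)$ is nonincreasing for $k\ge K_i$, and so it is at most $r_{K_i}$ for every $k$. The same bound holds at the convex combinations $y^k$. Consequently,
\[
t(y^k)-\theta_is(y^k)\le r_{K_i}-\tfrac14\theta_i\log(1+\kappa B_k/16).
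\]
Let $M_i$ be the first index $k$ at which the right-hand side is nonpositive. It is determined by $i$ and $N_i$, and $h_{ik}=0$ for all $k\ge M_i$.

Next we estimate the error at $N=N_i$. Write $r=r_N$ and
\[
\Gamma_i=B_{K_{i-1}}+\sum_{1\le l<i}\sigma_lH_{M_l},
\]
which is determined by $N_1,\dots,N_{i-1}$. For $N/2\le k\le N$, we have
\begin{align*}
t(z^k)&\ge\sum_{j<k}\eta_j\Bigl(\tfrac12\theta_{i-1}p_{ij}-\sum_{l\ge1}h_{lj}\Bigr)\\
&\ge\frac{\theta_{i-1}}{32r}(B_k-B_{K_{i-1}})-\sum_{1\le l<i}\sigma_lH_{M_l}-2\sigma_iH_N\\
&\ge6\theta_ir-\Gamma_i .
\end{align*}
The first line holds because the projection can only increase $t$. The second uses \eqref{push}, the definition of $M_l$, and $\sum_{l\ge i}\sigma_l\le2\sigma_i$. The third uses $B_k\ge\kappa r^2/8$ from Lemma~\ref{l_lag}, together with $\kappa\theta_{i-1}=2048\,\theta_i$ and $\sigma_iH_N=\theta_ir$.

Since $t\ge0$ on $S$, Lemma~\ref{l_lag} gives $t(x^N)\ge3\theta_ir-\Gamma_i/2$. Also $s(x^N)\le r$ and $q(u)\ge u-\frac12$. If $2\theta_ir\ge\Gamma_i+1$, we conclude that
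\[
f(x^N)\ge\sigma_i\,q\bigl(t(x^N)-\theta_is(x^N)\bigr)\ge\sigma_i\theta_ir=\frac{2\theta_i^2B_N}{H_N}\ge\theta_i^2\Lambda_N .
\]
Finally, choose the $N_i$ successively so that \eqref{req} holds, $2\theta_ir_{N_i}\ge\Gamma_i+1$, and $\omega_{N_i}\le\theta_i^2\Lambda_{N_i}/i$. The first two requirements hold for all large indices and the third for infinitely many. Then $f(x^{N_i})\ge i\,\omega_{N_i}$ for every $i$.
\end{proof}

For the standard parameters, \eqref{asy} gives $\Lambda_k\sim k^{-1}\log k$. Proposition~\ref{p_plane} therefore shows that the first statement of Theorem~\ref{t_fixed} is sharp.

\begin{thm}\label{t_plane}
For every positive sequence $\omega_k=o(k^{-1}\log k)$, there are a problem in $\R^2$ satisfying Assumption~\ref{asm} and a starting point for which the error of S-APG with the standard parameters is not $O(\omega_k)$.
\end{thm}

The proposition also determines how much can be gained by changing the parameters.

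\begin{thm}\label{t_test}
Fix $L,L',\beta$, and let $(\phi_k)_{k\ge1}$ be positive and nondecreasing. For the method \eqref{alg} and problems satisfying Assumption~\ref{asm}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{k\ge1}\frac1{k\phi_k^2}<\infty$.
\item[(b)] There are admissible parameters and a constant $c$ such that, for all problems, all starting points and all $k\ge1$,
\[
f(x^k)-f^*\le c\bigl(1+\dist(x^0,S^*)^2\bigr)\frac{\phi_k}k .
\]
\item[(c)] There are admissible parameters for which $f(x^k)-f^*=O(\phi_k/k)$ on every problem in $\R^2$, with a constant that may depend on the problem and the starting point.
\end{enumerate}
In particular, the rate $O(k^{-1}\sqrt{\log k}\,\log\log k)$ is attainable, and $O(k^{-1}\sqrt{\log k\cdot\log\log k})$ is not.
\end{thm}

\begin{proof}
Assume (a). Keep the standard $a_k$, and set $\mu_k=\phi_1/((k+1)\phi_{k+1})$ and $L_k=L'+1/\mu_k$. These parameters are admissible. Since $\eta_k\mu_k\le(k+1)\mu_k^2$, the sequence $B_k$ is bounded. By \eqref{lyap},
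\[
f(x^k)-f^*\le\frac{L_{k-1}}{a_k^2}\Bigl(\frac{R^2}2+B_k\Bigr)\le\frac{4(L'+k\phi_k/\phi_1)}{k^2}\Bigl(\frac{R^2}2+B_k\Bigr)
\]
with $R=\dist(x^0,S^*)$. This proves (b), and (b) implies (c).

Assume (c). Proposition~\ref{p_plane} with $\omega_k=\phi_k/k$ shows that $\Lambda_k=O(\phi_k/k)$. So (a) follows once $\sum_kk^{-3}\Lambda_k^{-2}$ is shown to be finite. We have
\begin{equation}\label{series}
\sum_{k\ge1}\frac1{k^3\Lambda_k^2}
\le\sum_{k\ge1}\frac1{k^2}\sum_{j<k}\frac{\eta_j^2}{(1+B_{j+1})^2}
\le\sum_{j\ge0}\frac{2\eta_j^2}{(j+1)(1+B_{j+1})^2}
\le2\sum_{j\ge0}\frac{B_{j+1}-B_j}{(1+B_{j+1})^2}\le2 .
\end{equation}
The first step uses the Cauchy--Schwarz inequality and the monotonicity of $B_k$. The second uses $\sum_{k>j}k^{-2}\le2/(j+1)$, and the third uses $\eta_j\le(j+1)\mu_j$. The last sum is at most $\int_0^\infty(1+b)^{-2}\,db=1$.
\end{proof}

\begin{rmk}
For $\phi_k\sim\log^\sigma k$, condition (a) reads $\sigma>1/2$. This is the threshold in \cite{wu23}, and the proof that (a) implies (b) follows the idea of that paper of making the weighted smoothing errors summable.

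The worst-case lower bounds also hold for the method with extrapolation,
\[
y^0=x^0,\qquad x^{k+1}=\Pi_S\bigl(y^k-L_k^{-1}\nabla f_{\mu_k}(y^k)\bigr),\qquad y^{k+1}=x^{k+1}+\frac{a_{k+1}-1}{a_{k+2}}(x^{k+1}-x^k),
\]
which coincides with \eqref{alg} as long as the projection in \eqref{alg} is inactive. In Proposition~\ref{p_line}, the sequence $D_k-\sigma H_k$ first rises and then falls, and it is positive at $k=N$ for large $N$. So the projection is inactive there.

For general admissible parameters, take $S=[0,\infty)$, $x^0=1$, $f(x)=\sigma x$ and $\Psi_\nu=\psi_\rho$, where $\rho=3\sqrt{1+B_N}$ and $\sigma=\kappa\rho/(72H_N)$. Lemma~\ref{l_basic} keeps $y^k$ on the linear part of the ramp for $k\le N$. The increments of $1+B_k/\rho-\sigma H_k$ can change sign only from positive to negative, and this sequence is at least $\kappa\rho/72$ for $N/2\le k\le N$ by Lemma~\ref{l_lag}. It therefore stays positive and equals $z^k$. Hence $f(x^N)-f^*\ge\kappa^2\Lambda_N/1152$ for both methods. By \eqref{series}, a bound of the form (b) for the method with extrapolation also requires (a).
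\end{rmk}

\begin{rmk}
Our lower bounds concern these recursions with prescribed parameters, and not all first-order methods. For example, one may run \eqref{alg} for $n=1,2,4,\dots$ steps, each time from the original point $x^0$, with the standard $a_k$ and the constant values $\mu_k=1/n$ and $L_k=L'+n$. The proof of Lemma~\ref{l_basic} bounds the error of such a run by $2(L'+n)R^2/n^2+1/n$. This usual doubling device has the rate $O(k^{-1})$ because it discards the displacement accumulated earlier.
\end{rmk}

\end{document}
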